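# A SHORT PROOF OF CONVERGENCE OF INEXACT NEWTON METHODS FOR STRONGLY REGULAR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dontchev and Rockafellar on the iteration

$$(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}))\cap R_k(x_k,x_{k+1})\neq\emptyset$$

in Banach spaces. The function $f$ is continuously differentiable and $f+F$ is strongly metrically regular at a solution. Uniformly in $k$, the mappings $R_k$ are small near the solution and Aubin continuous in the second argument with a small enough constant. Adding the Taylor remainder of $f$ to $R_k$ turns each step into a fixed point problem for one set-valued contraction. Existence of the iterates, their local uniqueness for single-valued $R_k$, and the q-linear, q-superlinear and q-quadratic rates under the corresponding bounds all follow from one Lipschitz estimate. No regularity theory for the linearized mappings is needed.

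**Key Words.** Inexact Newton method, generalized equations, strong metric regularity, set-valued contraction.

**AMS Subject Classification.** 49J53, 49M37, 65J15, 47H10.

## 1 Introduction

Our subject is the local solution of the generalized equation

$$f(x)+F(x)\ni 0. \tag{1}$$

Here $X$ and $Y$ are Banach spaces, $f:X\to Y$ is continuously Fréchet differentiable, and $F:X\rightrightarrows Y$ has closed graph. We fix a solution $\bar x$ and write $H=f+F$.

Josephy [10] adapted Newton's method to (1), building on Robinson's notion of strong regularity [14]. For ordinary equations, Dembo, Eisenstat and Steihaug [4] allowed the Newton equation to be solved only up to a relative residual. Dontchev and Rockafellar [7] brought both methods under the scheme

$$(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}))\cap R_k(x_k,x_{k+1})\neq\emptyset,\qquad k=0,1,\dots, \tag{2}$$

where the mappings $R_k:X\times X\rightrightarrows Y$ have closed graphs and describe the admissible errors.

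Their central result is [7, Theorem 3.3]. It assumes that $H$ is strongly metrically regular and that the $R_k$ are small and satisfy an Aubin condition. It concludes that (2) can always be continued near $\bar x$, and that every sequence remaining there converges at a rate governed by the size of $R_k(u,\bar x)$.

The proof in [7] first transfers regularity from $H$ to the linearizations $x\mapsto f(u)+Df(u)(x-u)+F(x)$, uniformly in $u$. This takes a parametric Lyusternik–Graves theorem and a parametric theorem on strong subregularity. A coincidence theorem for two set-valued mappings then supplies the iterates, and the three rates are derived one at a time.

The closest alternative we know is due to Cibulka, Fabian and Kruger [3, Section 5], who treat existence of iterates under metric regularity and allow nonsmooth $f$. They replace the coincidence theorem by a theorem on semiregularity of sums, but still begin by proving uniform regularity of the linearizations. The analyses in [2] and [12] concern errors that do not depend on $x_{k+1}$.

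Our proof never inverts a linearization. For fixed $k$ and $u$, put

$$E(u,x)=f(x)-f(u)-Df(u)(x-u),\qquad T(x)=R_k(u,x)+E(u,x). \tag{3}$$

Call $x$ a *step from $u$* (at stage $k$) if (2) holds with $x_k=u$ and $x_{k+1}=x$. Adding $E(u,x)$ to both sets in (2) shows that

$$x\text{ is a step from }u\iff H(x)\cap T(x)\neq\emptyset. \tag{4}$$

By hypothesis, $H$ has a Lipschitz local inverse $s$. Steps therefore come from fixed points of $T\circ s$, which turns out to be a contraction of a ball in $Y$. The order of composition matters: the values of $T\circ s$ are closed, whereas those of $s\circ T$ need not be.

The ingredients are known. Viewing a Newton step as a solution of a perturbed original problem goes back at least to Bonnans [1]; see also Izmailov and Solodov [9] and Klatte and Kummer [11]. Composing a small perturbation with a Lipschitz inverse is Robinson's device [14]. Set-valued contractions were applied to the exact Newton method in [5], and the fixed point theorem we use is Nadler's [13]. Our contribution is to combine the two errors in the single mapping $T$, which removes the need for all the perturbation and coincidence theorems mentioned above.

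As in the proofs in [7], the local hypotheses on $R_k$ are taken to be uniform in $k$. The theorem is false otherwise; see Remark 3.3.

Section 2 gives the definitions and the three-line proof of Nadler's theorem. Section 3 proves the main theorem. Section 4, which is not needed for that proof, applies (4) under weaker regularity assumptions.

## 2 Background on metric regularity

We write $\mathbb B_r(x)$ for a closed ball, and set

$$d(y,C)=\inf_{z\in C}\|y-z\|,\qquad d^+(y,C)=\sup_{z\in C}\|y-z\|,\qquad e(C,D)=\sup_{y\in C}d(y,D).$$

Following [7], $e(\emptyset,D)=0$ for $D\ne\emptyset$, and $e(C,\emptyset)=\infty$ for every $C$, including $C=\emptyset$.

**Definition 2.1 (regularity).** *Let $0\in H(\bar x)$ and $\lambda>0$. At $\bar x$ for $0$, and with constant $\lambda$, the mapping $H$ is called*

- *metrically regular if $d(x,H^{-1}(y))\le\lambda\, d(y,H(x))$ for all $(x,y)$ near $(\bar x,0)$;*
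- *strongly metrically subregular if $\|x-\bar x\|\le\lambda\, d(0,H(x))$ for all $x$ near $\bar x$;*
- *strongly metrically regular if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$, and a function $s:V\to U$ with Lipschitz constant $\lambda$, such that $H^{-1}(y)\cap U=\{s(y)\}$ for all $y\in V$.*

In the last case $s(0)=\bar x$. That property is the usual equivalent form, with the same constant, of metric regularity together with local single-valuedness of $H^{-1}$; see [6, Section 3G] and [7, Section 2].

**Definition 2.2 (partial Aubin continuity).** *The mappings $R_k$ are uniformly partially Aubin continuous with constant $\mu$ if $0\in R_k(\bar x,\bar x)$ for all $k$ and there are neighborhoods $U'$ of $\bar x$ and $V'$ of $0$ such that*

$$e(R_k(u,x)\cap V',R_k(u,x'))\le\mu\|x-x'\|\quad\text{for all }u,x,x'\in U'\text{ and all }k. \tag{5}$$

By the convention on $e$, condition (5) includes the nonemptiness of $R_k(u,x)$ for $u,x\in U'$.

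**Lemma 2.3 (Nadler [13]).** *Let $B$ be a closed ball in $Y$, and let $\Phi:B\rightrightarrows B$ have nonempty closed values. If $e(\Phi(y),\Phi(y'))\le\theta\|y-y'\|$ on $B$ for some $\theta\in(0,1)$, then $y\in\Phi(y)$ for some $y\in B$.*

**Proof.** Fix $\sigma\in(\theta,1)$, $y_0\in B$ and $y_1\in\Phi(y_0)$. Since $d(y_n,\Phi(y_n))\le\theta\|y_n-y_{n-1}\|$, we can successively choose $y_{n+1}\in\Phi(y_n)$ with $\|y_{n+1}-y_n\|\le\sigma\|y_n-y_{n-1}\|$. The sequence converges to some $y\in B$, and $d(y_{n+1},\Phi(y))\le\theta\|y_n-y\|\to0$ gives $y\in\Phi(y)$. $\square$

## 3 Convergence of the inexact Newton method

The hypotheses common to all parts of the theorem are the following.

**(A)** *The positive constants $\lambda,\mu$ satisfy $\lambda\mu<1$. The mapping $H=f+F$ is strongly metrically regular at $\bar x$ for $0$ with constant $\lambda$. The $R_k$ are uniformly partially Aubin continuous with constant $\mu$, and*

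$$\sup_k d^+(0,R_k(u,x))\to0\quad\text{as }(u,x)\to(\bar x,\bar x). \tag{6}$$

A step from $u$ will be controlled by the quantity

$$\rho_k(u)=d^+(0,R_k(u,\bar x))+\|E(u,\bar x)\|.$$

**Lemma 3.1 (one step).** *Assume (A) and let $K>\lambda/(1-\lambda\mu)$. For every sufficiently small $a>0$, the following hold for all $k$ and all $u\in O:=\mathbb B_a(\bar x)$.*

*(a) Every step $x\in O$ from $u$ satisfies $\|x-\bar x\|\le K\rho_k(u)$.*

*(b) If $K\rho_k(u)\le a$, then $O$ contains a step from $u$.*

*(c) If $R_k$ is single-valued on $O\times O$, then $O$ contains at most one step from $u$.*

**Proof.** Put $\nu=1/\lambda-1/K$, so that $\mu<\nu<1/\lambda$. Take $a$ so small that $O\subset U\cap U'$, that $B:=\mathbb B_{a/\lambda}(0)\subset V$, and that for all $u,x\in O$ and all $k$

$$\|Df(x)-Df(u)\|\le\nu-\mu,\qquad R_k(u,x)\subset V',\qquad R_k(u,x)+E(u,x)\subset V.$$

This is possible by (6) and the continuity of $f$ and $Df$.

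Fix $k$ and $u\in O$, and let $T$ be as in (3). The function $E(u,\cdot)$ has derivative $Df(\cdot)-Df(u)$, so it is Lipschitz on $O$ with constant $\nu-\mu$. Together with (5), this shows that $T$ has nonempty closed values on $O$ and

$$e(T(x),T(x'))\le\nu\|x-x'\|\quad\text{for all }x,x'\in O. \tag{7}$$

Taking $x'=\bar x$ gives

$$\|y\|\le\rho_k(u)+\nu\|x-\bar x\|\quad\text{for all }x\in O,\ y\in T(x). \tag{8}$$

Since $T(x)\subset V$, (4) says that $x\in O$ is a step from $u$ exactly when $x=s(y)$ for some $y\in T(x)$.

(a) For such $x$ and $y$, we have $\|x-\bar x\|/\lambda\le\|y\|\le\rho_k(u)+\nu\|x-\bar x\|$. Now use $1/\lambda-\nu=1/K$.

(b) The function $s$ maps $B$ into $O$. By (8), $T$ maps $O$ into $B$, because $\rho_k(u)+\nu a\le a/K+\nu a=a/\lambda$. By (7), Lemma 2.3 applies to $T\circ s$ with $\theta=\lambda\nu$. It yields $y\in B$ with $y\in T(s(y))$, and $s(y)$ is a step in $O$.

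(c) Here $T$ is a function on $O$. Two steps $x,x'\in O$ satisfy $\|x-x'\|=\|s(T(x))-s(T(x'))\|\le\lambda\nu\|x-x'\|$, so they coincide. $\square$

**Theorem 3.2 (convergence under strong metric regularity; Dontchev and Rockafellar).** *Assume (A) and let $\beta>0$. In each of the cases below, the ball $O=\mathbb B_a(\bar x)$ has two properties for every sufficiently small $a>0$:*

- *For every $k$ and every $x_k\in O$ there is $x_{k+1}\in O$ satisfying (2). In particular, every $x_0\in O$ starts an infinite sequence of iterates in $O$.*
- *Every sequence generated by (2) that stays in $O$ converges to $\bar x$ at the stated rate.*

*(i) Let $t\in(0,1)$ and $0<\gamma<t(1-\lambda\mu)/\lambda$. Suppose that $d^+(0,R_k(u,\bar x))\le\gamma\|u-\bar x\|$ for all $u\in\mathbb B_\beta(\bar x)$ and all $k$. Then convergence is q-linear:*

$$\|x_{k+1}-\bar x\|\le t\|x_k-\bar x\|\quad\text{for all }k. \tag{9}$$

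*(ii) Let $\gamma_k\searrow0$ with $0<\gamma_0<(1-\lambda\mu)/\lambda$. Suppose that $d^+(0,R_k(u,\bar x))\le\gamma_k\|u-\bar x\|$ for all $u\in\mathbb B_\beta(\bar x)$ and all $k$. Then convergence is q-superlinear: $\|x_{k+1}-\bar x\|\le\varepsilon_k\|x_k-\bar x\|$ with $\varepsilon_k\to0$.*

*(iii) Let $Df$ be Lipschitz near $\bar x$ with constant $L$, let $\gamma>0$, and let $C>\lambda(\gamma+L/2)/(1-\lambda\mu)$. Suppose that $d^+(0,R_k(u,\bar x))\le\gamma\|u-\bar x\|^2$ for all $u\in\mathbb B_\beta(\bar x)$ and all $k$. Then convergence is q-quadratic:*

$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^2\quad\text{for all }k.$$

*Suppose also that the $R_k$ have single-valued localizations at $(\bar x,\bar x)$ for $0$, with neighborhoods independent of $k$. Then, in each case, every $x_0\in O$ starts exactly one sequence of iterates in $O$.*

**Proof.** The inequality

$$\|E(u,\bar x)\|\le\|u-\bar x\|\int_0^1\|Df(u+\tau(\bar x-u))-Df(u)\|\,d\tau$$

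shows that $\|E(u,\bar x)\|=o(\|u-\bar x\|)$. In case (iii) it gives $\|E(u,\bar x)\|\le\frac L2\|u-\bar x\|^2$ near $\bar x$.

(i) Choose $K$ with $\lambda/(1-\lambda\mu)<K<t/\gamma$. For small $a$ we have $K\rho_k(u)\le t\|u-\bar x\|\le a$ for all $u\in O$ and all $k$. Lemma 3.1(b) gives the next iterate, and Lemma 3.1(a) gives (9).

(ii) Case (i) applies with $\gamma=\gamma_0$ and $t$ close to $1$. So the iterates exist, and every sequence of iterates in $O$ tends to $\bar x$. Lemma 3.1(a) then gives $\|x_{k+1}-\bar x\|\le K(\gamma_k+o(1))\|x_k-\bar x\|$.

(iii) Choose $K=C/(\gamma+L/2)$. For small $a$ we have $K\rho_k(u)\le C\|u-\bar x\|^2\le\frac12\|u-\bar x\|$ for all $u\in O$ and all $k$. Lemma 3.1(a) and (b) give existence, convergence and the rate.

Under the last hypothesis, (6) makes every $R_k$ single-valued on $O\times O$ for small $a$. Uniqueness then follows from Lemma 3.1(c). $\square$

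The proof is now complete. The next two remarks compare the statement with that in [7].

**Remark 3.3 (uniformity in $k$).** The introduction of [7] requires the Aubin property uniformly in $k$. Uniformity in (6) and in the single-valued localizations is not stated there, but the proofs use it, and neither can be dropped. Take $X=Y=\mathbb R$, $f(x)=x$ and $\bar x=0$.

For (6), let $F\equiv\{0,1\}$. Let $R_k(u,x)=\{0\}$ if $|x|<1/(k+1)$, and $R_k(u,x)=\{0,x+1\}$ otherwise. All the hypotheses of (i)–(iii) hold, except that the limit in (6) holds only for each $k$ separately. A sequence of iterates may rest at $0$ for as long as we please and then continue with $x_{k+1}=1/(k+1)$. This violates all three rates.

For uniqueness, let $F\equiv\{0\}$ and $R_k(u,x)=\{u/4,\ u/4+\max(|u|-8^{-k},0)/4\}$. Case (i) applies, and each $R_k$ is single-valued near the origin. Yet for $x_0\ne0$ the sequence $x_k=4^{-k}x_0$ can branch at every large $k$.

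**Remark 3.4 (the bound on $\gamma$).** In [7, Theorem 3.3(i)] the bound reads $\gamma<t(1-\lambda\mu)\min\{1/\kappa,1/\mu\}$. The letter $\kappa$ is not defined in that statement; in the proofs it denotes a number larger than $\lambda$. For any $\kappa\ge\lambda$ this bound implies ours, so Theorem 3.2 contains that result.

The constant $t(1-\lambda\mu)/\lambda$ cannot be increased. On $\mathbb R$, the data $f(x)=x/\lambda$, $F\equiv\{0\}$ and $R_k(u,x)=\{\mu x+\gamma u\}$ give

$$x_{k+1}=\frac{\lambda\gamma}{1-\lambda\mu}\,x_k.$$

With $\lambda=1$, $\mu=1/4$ and $\gamma=2$, this example also shows that the bound $\gamma<(1-\lambda\mu)/\mu$ in [7, Theorem 3.1] does not ensure convergence. Theorem 4.2 below has the correct denominator.

## 4 Applications

For the exact Newton method, $R_k\equiv\{0\}$, and the hypotheses on $R_k$ hold with arbitrarily small constants. Under strong metric regularity, Theorem 3.2 thus gives a locally unique Newton sequence. It converges q-superlinearly, and q-quadratically if $Df$ is Lipschitz near $\bar x$.

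The reformulation (4) also gives the two companion results, [7, Theorem 3.2] and the corrected form of [7, Theorem 3.1].

**Theorem 4.1 (convergence under strong metric subregularity).** *In Theorem 3.2, replace strong metric regularity by strong metric subregularity with constant $\lambda$, and keep the other hypotheses. Then, for small $a$, every sequence generated by (2) that stays in $O$ converges at the rate stated in (i), (ii) or (iii), respectively.*

**Proof.** The rates depend only on Lemma 3.1(a). Its proof uses (4), (8) and the inequality $\|x-\bar x\|\le\lambda\|y\|$ for $x\in O$ and $y\in H(x)$. For small $a$, that inequality is strong metric subregularity, and (4) and (8) require no regularity of $H$. $\square$

Under metric regularity alone, the function $s$ is unavailable. We choose preimages one at a time instead, as in the classical iteration of Lyusternik and Graves [8].

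**Theorem 4.2 (convergence under metric regularity).** *Let $H$ be metrically regular at $\bar x$ for $0$ with constant $\lambda$. Let the $R_k$ be uniformly partially Aubin continuous with constant $\mu>0$, where $\lambda\mu<1$. Let $t\in(0,1)$ and $0<\gamma<t(1-\lambda\mu)/\lambda$, and suppose that $\sup_k d(0,R_k(u,\bar x))\le\gamma\|u-\bar x\|$ for $u$ near $\bar x$. Then every $x_0$ sufficiently close to $\bar x$ starts a sequence satisfying (2) and (9).*

**Proof.** Choose $\kappa>\lambda$, $\nu>\mu$ and $\gamma'>\gamma$ with $\kappa\gamma'\le t(1-\kappa\nu)$. Fix $k$ and $u$, with $\delta=\|u-\bar x\|$ small. The required smallness will not depend on $k$. It suffices to find a step $x$ from $u$ with $\|x-\bar x\|\le t\delta$. If $\delta=0$, take $x=\bar x$.

Otherwise put $(z_0,y_0)=(\bar x,0)$. Since $\|E(u,\bar x)\|=o(\delta)$, there is $y_1\in T(\bar x)$ with $\|y_1\|\le\gamma'\delta$. For $n\ge1$, select $z_n\in H^{-1}(y_n)$ and then $y_{n+1}\in T(z_n)$ so that

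$$\|z_n-z_{n-1}\|\le\kappa\|y_n-y_{n-1}\|,\qquad\|y_{n+1}-y_n\|\le\nu\|z_n-z_{n-1}\|.$$

If a right side vanishes, repeat the previous point. Summing the geometric series shows that all points selected so far satisfy $\|y_n\|\le t\delta/\kappa$ and $\|z_n-\bar x\|\le t\delta$.

For small $\delta$, these bounds allow the process to continue. Metric regularity applies at $(z_{n-1},y_n)$, and since $y_{n-1}\in H(z_{n-1})$ it provides $z_n$. Next, $y_n-E(u,z_{n-1})$ lies in $R_k(u,z_{n-1})\cap V'$, and $E(u,\cdot)$ is Lipschitz on $\mathbb B_\delta(\bar x)$ with constant $(\nu-\mu)/2$. Hence (5) provides $y_{n+1}$.

Both sequences are Cauchy. The graphs of $H$ and $T$ are closed, so the limits $x$ and $y$ satisfy $y\in H(x)\cap T(x)$ and $\|x-\bar x\|\le t\delta$. By (4), $x$ is the required step. $\square$

## References

[1] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. **29** (1994) 161–186.

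[2] R. Cibulka, A. L. Dontchev, M. H. Geoffroy, Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations, SIAM J. Control Optim. **53** (2015) 1003–1019.

[3] R. Cibulka, M. Fabian, A. Y. Kruger, On semiregularity of mappings, J. Math. Anal. Appl. **473** (2019) 811–836; arXiv:1711.04420.

[4] R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. **19** (1982) 400–408.

[5] A. L. Dontchev, Local convergence of the Newton method for generalized equation, C. R. Acad. Sci. Paris, Sér. I **322** (1996) 327–331.

[6] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, Dordrecht 2009.

[7] A. L. Dontchev, R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, Math. Program. **139** (2013) 115–137. Theorem numbers and quoted bounds refer to the revised manuscript of August 26, 2011.

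[8] L. M. Graves, Some mapping theorems, Duke Math. J. **17** (1950) 111–114.

[9] A. F. Izmailov, M. V. Solodov, Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization, Comput. Optim. Appl. **46** (2010) 347–368.

[10] N. H. Josephy, Newton's method for generalized equations, Technical Summary Report 1965, University of Wisconsin, Madison 1979.

[11] D. Klatte, B. Kummer, Approximations and generalized Newton methods, Math. Program. **168** (2018) 673–716.

[12] M. S. Louzeiro, G. N. Silva, J. Yuan, D. Zhang, Inexact Newton methods for solving generalized equations on Riemannian manifolds, arXiv:2303.10554.

[13] S. B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. **30** (1969) 475–488.

[14] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. **5** (1980) 43–62.
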